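\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{cite,amssymb,amsmath,amsthm,tikz}
\allowdisplaybreaks
\newcommand*\mc{\mathrel{-\mkern-3mu{\circ}\mkern-3mu-}}
\newcommand{\tX}{\tilde X}
\newcommand{\tY}{\tilde Y}
\newcommand{\tZ}{\tilde Z}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bA}{\mathbf A}
\newcommand{\FF}{\mathbb F}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\theoremstyle{definition}\newtheorem{example}{Example}

\begin{document}
\title{Key Rates for Secure Strong Coordination with a Cribbing Encoder:
Sums, Group Products and Balanced Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An agent that overhears its neighbour can cooperate with it, but under a secrecy constraint it may overhear only ciphertext. We ask how much shared randomness (key) is needed to make use of that ciphertext. Two encoders observe i.i.d.\ sources, and each shares a key with a decoder that must output $Y=f(X_1,X_2)$. Encoder~1 non-causally cribs the channel input of Encoder~2, and an eavesdropper who sees both inputs must learn essentially nothing. For functions that distinguish the letters of $X_1$, we derive a hierarchy of single-letter outer bounds and prove it tight in three settings. For the product in any finite group, with independent sources, uniform $X_1$, and one noisy and one deterministic link, we find the region of both key rates, apart from boundary cases of the channel constraints. When only Encoder~1 reaches the decoder, and its key and the cribbed alphabet are large enough, we find the trade-off between channel capacity and the key rate of Encoder~2 for finite-field sums of arbitrarily correlated sources. In the same cascade, we find the limit of that key rate as the capacity falls to $H(X_1)$, whenever $X_2$ is independent of $X_1$ and also of $Y$. If the maps $f(\cdot,x_2)$ are then permutations, the limit is the logarithm of the order of the group generated by their ratios. A ternary source can thus require $\log d!$ key bits per symbol when $X_1$ takes $d$ values. For affine functions of an independent uniform $X_1$ over a finite field, we use ray class groups of algebraic curves to approach the least possible capacity with a bounded key rate. Our outer bound also disproves the cribbing inner bound proposed by Ramachandran, Oechtering and Skoglund.
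\end{abstract}

\section{Introduction}
Strong coordination~\cite{CPC,Cuff} asks the nodes of a network to produce actions whose joint law is close in total variation to a prescribed i.i.d.\ law. When the actions must also be hidden from an eavesdropper, the randomness shared by the nodes serves as a secret key, and its rate is the resource to be minimized. Wireless networks offer a second resource, since one transmitter can often overhear another. Secrecy works against this resource. An overheard signal is normally useful because it depends on the neighbour's source, whereas the eavesdropper's copy of that signal has to be independent of the source.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[thick,box/.style={rectangle,draw,minimum height=0.9cm,minimum width=1.3cm}]
\node[box] (e2) at (0,0) {Enc $2$};
\node[box] (e1) at (3.2,0) {Enc $1$};
\node[box] (ch) at (6.4,0) {$p(\tilde y_1|\tilde x_1)$};
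\node[box] (de) at (9.6,0) {Dec};
\draw[->] (e2) -- (e1) node[midway,above]{$\tX_2^n$};
\draw[->] (e1) -- (ch) node[midway,above]{$\tX_1^n$};
\draw[->] (ch) -- (de) node[midway,above]{$\tY_1^n$};
\draw[->] (de) -- ++(1.5,0) node[right]{$\hat Y^n$};
\draw[<-] (e2) -- ++(0,1.1) node[above]{$X_2^n,K_2$};
\draw[<-] (e1) -- ++(0,1.1) node[above]{$X_1^n,K_1$};
\draw[<-] (de) -- ++(0,1.1) node[above]{$K_1,K_2$};
\draw[->] (1.6,0) -- (1.6,-1.1) -- (9.6,-1.1) node[midway,below]{$\tY_{2i}=\varphi(\tX_{2i})$} -- (de);
\end{tikzpicture}
\caption{Encoder~1 cribs $\tX_2^n$ but does not know $K_2$. The eavesdropper sees $(\tX_1^n,\tX_2^n)$. In the cascade, $\varphi$ is constant.}\label{fig:model}
\end{figure}

Ramachandran, Oechtering and Skoglund~\cite{ROS} posed this problem for a multiple-access wiretap channel (MAC-WT) with pairwise keys, in which one encoder cribs the other's input in the sense of~\cite{WvdM}. For the cribbing model they proposed an inner bound, but no converse. We study the case in which the eavesdropper sees both inputs (Fig.~\ref{fig:model}). Encoder~1 then learns nothing about $X_2$ by cribbing, and can only relay ciphertext or compute on it. For a binary sum it can add $X_1$ to $X_2\oplus K_2$, so that one channel bit replaces two. We want to know what such savings cost in key. The answer can far exceed the rate $H(X_2)$ of a one-time pad, and it depends on the symmetries of the function.

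The shared randomness needed for coordination is known for a point-to-point link~\cite{Cuff}, for noiseless multiple-access links with independent sources~\cite{Kurri}, and for a secure cascade in which all nodes hold the same key~\cite{Satpathy}. Cribbing has been studied for coordination without secrecy~\cite{ROS2} and for secret message transmission~\cite{Helal}. None of these settings forces a node to compute on data that it cannot decrypt.

Our coding schemes draw on function computation and on cryptography. Linear codes for sums are due to K\"orner and Marton~\cite{KM}, and were combined with quantization in~\cite{AH}. Compression of ciphertext appears in~\cite{Johnson}, and masking by random group elements in~\cite{Kilian}. Curves with many points were brought into secure computation in~\cite{ChenCramer}, and counting arguments over their divisor classes are used in~\cite{CCX}. We use a divisor class as the key itself.

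On the converse side, our Lemma~\ref{lem:recover} is a form of the single-server bound for private information retrieval~\cite{Chor}. Conditionally independent copies go back to~\cite{ZY}, and repeated sampling gives lower bounds for conditional disclosure of secrets in~\cite{GKW}. The closest exact results known to us are those of~\cite{DPP}, where three-party secure addition in a group $G$ is shown to need $\log|G|$ bits of randomness per symbol. There $G$ is the input alphabet. In Theorem~\ref{thm:bal} below, the group emerges from the converse and can be exponentially larger than every source alphabet.

We treat deterministic targets without decoder side information. Even then we do not determine the region for every function. The classes that we do solve are listed next.

\noindent\textbf{Main Contributions.}
\begin{itemize}
\item For separating functions (Definition~\ref{def:sep}), we prove one single-letter outer bound for each $r\ge1$, by letting Encoder~1 answer the same ciphertext $r$ times (Theorem~\ref{thm:outer}).
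\item With $r=1$ we obtain exact trade-offs for products in any finite group when $X_1$ is uniform and independent of $X_2$ (Theorem~\ref{thm:group}), and for finite-field sums of arbitrarily correlated sources over the cascade (Theorem~\ref{thm:sum}).
\item For independent sources and all separating balanced functions, the hierarchy converges to the exact key cost of approaching the least feasible capacity of the cascade. For permutations, this cost is the logarithm of a group order (Theorem~\ref{thm:bal}).
\item For affine functions of an independent uniform $X_1$, balanced or not, a bounded key rate suffices at every capacity above the least feasible one (Theorem~\ref{thm:affine}).
\item We show that \cite[Theorem~4]{ROS} fails on the example given in that paper, when the eavesdropper's channel is noiseless (Example~\ref{ex:ros}).
\end{itemize}

\textbf{Notations}: Logarithms are binary, $h_2$ is the binary entropy, and $\beta*p=\beta(1-p)+p(1-\beta)$. We write $\|\cdot\|$ for total variation distance, $A\mc B\mc C$ for a Markov chain, and $A_{\sim i}$ for $A^n$ with its $i$th entry removed.

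Section~\ref{sec:model} defines the model. Sections~\ref{sec:main} and~\ref{sec:unbal} state the results, and Section~\ref{sec:ex} illustrates them. The proofs occupy Sections~\ref{sec:pfouter}--\ref{sec:pfprop}, and Section~\ref{sec:conc} lists what remains open.

\section{System Model}\label{sec:model}
The pairs $(X_{1i},X_{2i})$, $i=1,\dots,n$, are i.i.d.\ with p.m.f.\ $q$. All alphabets are finite, and every source letter has positive probability. The target action is $Y_i=f(X_{1i},X_{2i})$. The keys $K_j$ are uniform on $[1:2^{nR_{0j}}]$, and are independent of each other and of the sources. The decoder receives $\tY_1$, the output of a discrete memoryless channel $p(\tilde y_1|\tilde x_1)$ of capacity $C$, and $\tY_2=\varphi(\tX_2)$ for a fixed map $\varphi$. The eavesdropper receives $\tZ=(\tX_1,\tX_2)$.

\begin{defn}
A \emph{code} consists of randomized encoders $p(\tilde x_2^n|x_2^n,k_2)$ and $p(\tilde x_1^n|x_1^n,k_1,\tilde x_2^n)$ and a randomized decoder $p(\hat y^n|k_1,k_2,\tilde y_1^n,\tilde y_2^n)$. The \emph{rate region} $\mathcal R$ is the closure of the set of pairs $(R_{01},R_{02})$ for which some sequence of codes satisfies
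\begin{align}\label{eq:ach}
\epsilon_n:=\bigl\|p_{X_1^nX_2^n\hat Y^n\tZ^n}-q^{(n)}_{X_1X_2Y}\,p_{\tZ^n}\bigr\|\to0,
\end{align}
where $q^{(n)}$ denotes the i.i.d.\ target law.
\end{defn}

This is the criterion of~\cite{ROS}. Since $Y$ is a function of the sources, it is equivalent to
\begin{align}\label{eq:two}
P(\hat Y^n\ne Y^n)\to0\quad\text{and}\quad\bigl\|p_{X_1^nX_2^n\tZ^n}-q^{(n)}_{X_1X_2}\,p_{\tZ^n}\bigr\|\to0,
\end{align}
and both quantities in \eqref{eq:two} are at most $\epsilon_n$.

\begin{defn}
The channel is a \emph{cascade} if $\varphi$ is constant. For a cascade with a given $p(\tilde y_1|\tilde x_1)$, the \emph{key cost} $R^*$ is the infimum of $R_{02}$ over all finite alphabets $\tilde{\mathcal X}_2$ and all $(R_{01},R_{02})\in\mathcal R$. It is infinite if $\mathcal R$ is always empty.
\end{defn}

\begin{defn}\label{def:sep}
The function $f$ is \emph{separating} if either (i) $f(\cdot,x_2)$ is injective for every $x_2$, or (ii) the sources are independent and the maps $f(x_1,\cdot)$, $x_1\in\mathcal X_1$, are distinct. It is \emph{balanced} if $I(X_2;Y)=0$.
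\end{defn}

\section{Main Results}\label{sec:main}
We begin with the outer bound. For $r\ge1$, let $\bX_1=(X_1^{(1)},\dots,X_1^{(r)})$ be conditionally i.i.d.\ given $X_2$ with law $q(x_1|x_2)$, and let $\bY=(f(X_1^{(l)},X_2))_{l\le r}$.

\begin{theorem}[Outer Bound]\label{thm:outer}
Let $f$ be separating and $(R_{01},R_{02})\in\mathcal R$. For every $r\ge1$ there are a p.m.f.\ $p(\tilde x_2)$ and a random variable $T$, with $T\mc\bX_1\mc X_2$ and $|\mathcal T|\le|\mathcal X_1|^r|\mathcal X_2|+3$, such that
\begin{subequations}
\begin{align}
\min\{C,R_{01}\}&\ge H(X_1|X_2),\label{eq:oa}\\
C+H(\tY_2)&\ge H(X_1|X_2)+\tfrac1r I(X_2;T,\bY),\label{eq:ob}\\
\min\{R_{02},H(\tX_2)\}&\ge H(\bY|T).\label{eq:oc}
\end{align}
\end{subequations}
\end{theorem}

The variable $T$ stands for $r$ answers to one ciphertext, seen without $K_2$. The same key decrypts all of them, which explains why \eqref{eq:oc} has no factor $1/r$. The case $r=1$ already leads to two exact results.

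\begin{theorem}[Tight Characterization -- Group Products]\label{thm:group}
Let $G$ be a finite group, let $X_1$ be uniform on $G$, let $X_2\in G$ be independent of $X_1$, and let $Y=X_2X_1$. If $(R_{01},R_{02})\in\mathcal R$, then for some $p(\tilde x_2)$ and some finite-valued $T$ with $T\mc X_1\mc X_2$,
\begin{subequations}
\begin{align}
C&\ge\log|G|,\label{eq:ga}\\
C+H(\tY_2)&\ge\log|G|+I(X_2;Y|T),\label{eq:gb}\\
H(\tX_2|\tY_2)&\ge H(X_1|T),\label{eq:gc}\\
H(\tX_2)&\ge H(Y|T),\label{eq:gd}\\
R_{01}\ge\log|G|,&\qquad R_{02}\ge H(Y|T).\label{eq:ge}
\end{align}
\end{subequations}
Conversely, if these conditions hold with \eqref{eq:ga}--\eqref{eq:gd} strict, then $(R_{01},R_{02})\in\mathcal R$.
\end{theorem}

The group need not be abelian. For sums over a field we can also drop every assumption on the sources.

\begin{theorem}[Tight Characterization -- Sums of Correlated Sources]\label{thm:sum}
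Let $Y=X_1+X_2$ over a finite field, with an arbitrary joint source p.m.f. For a cascade, $R^*=\infty$ if $C<H(Y)$. If $C>H(Y)$, then
\begin{align}\label{eq:sum}
R^*=\min\bigl\{H(Y|T):\ T\mc X_1\mc X_2,\ \ I(T;X_1)+H(Y|T)\le C\bigr\}.
\end{align}
\end{theorem}

When $f$ has no such algebraic form, the higher levels of the hierarchy matter. Define
\begin{align}\label{eq:kappa}
\kappa_r=\min\bigl\{H(\bY|T):\ T\mc\bX_1\mc X_2,\ \ I(X_2;T,\bY)=0\bigr\}.
\end{align}
In \eqref{eq:sum} and \eqref{eq:kappa}, $|\mathcal T|$ may be bounded as in Theorem~\ref{thm:outer}.

\begin{theorem}[Tight Characterization -- Balanced Functions]\label{thm:bal}
Let the sources be independent, and let $f$ be separating and balanced. Then $\kappa=\lim_{r\to\infty}\kappa_r$ exists and is finite. For a cascade, $R^*=\infty$ if $C<H(X_1)$, and $R^*\le\kappa$ if $C>H(X_1)$. Along any sequence of channels whose capacities tend to $H(X_1)$ strictly from above,
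\begin{align}
R^*\to\kappa .
\end{align}
If in addition every $\pi_x=f(\cdot,x)$ is a permutation of $\mathcal X_1$, then
\begin{align}\label{eq:order}
\kappa=\log|G_f|,\qquad G_f=\bigl\langle\pi_x^{-1}\pi_{x'}:\ x,x'\in\mathcal X_2\bigr\rangle .
\end{align}
\end{theorem}

The $r$ hypothetical source letters of the converse become, in the achievability proof, the entries of a table that Encoder~2 transmits. Note that \eqref{eq:order} does not depend on the probabilities of the letters of $X_2$.

\section{Bounded Key Rates for Unbalanced Functions}\label{sec:unbal}
For independent sources and separating $f$, \eqref{eq:ob} with $r=1$ shows that a cascade needs $C\ge H(X_1)+I(X_2;Y)$. If $f$ is unbalanced, the amount of information about $X_1$ that it discards may depend on $X_2$, and the ciphertext must hide this too. The basic case is multiplication by a coefficient that is sometimes zero. We hide the positions of the zeros by a one-time pad in a ray class group.

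\begin{theorem}[Affine Functions]\label{thm:affine}
For every finite field $\FF$ there is a constant $c(\FF)$ with the following property. Let $X_1$ be uniform on $\FF$ and independent of $X_2$. Let $Y=a(X_2)X_1+b(X_2)$, where $a,b:\mathcal X_2\to\FF$ and $a$ is not identically zero. Put $C_0=\log|\FF|+I(X_2;Y)$. For a cascade, $\mathcal R$ is empty if $C<C_0$. If $C>C_0$ and $\log|\tilde{\mathcal X}_2|\ge c(\FF)$, then $(c(\FF),c(\FF))\in\mathcal R$.
\end{theorem}

The constant does not depend on the gap $C-C_0$. With $\FF=\FF_2$, the theorem covers every Boolean function that depends on a uniform bit $X_1$. For the product of two independent uniform bits, $C_0=h_2(1/4)+1/2$. When $X_1$ selects one of two independent uniform bits held by Encoder~2, $C_0=3/2$.

\section{Examples: The Price of Computing on Ciphertext}\label{sec:ex}
\begin{example}
Let $X_1\sim\mathrm{Bern}(1/2)$ and $X_2\sim\mathrm{Bern}(p)$ be independent, with $0<p<1/2$, and let $Y=X_1\oplus X_2$. By~\cite{WZ}, $H(X_1|T)=h_2(\beta)$ implies $H(Y|T)\ge h_2(\beta*p)$, with equality for a binary symmetric test channel. Hence \eqref{eq:sum} traces the curve
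\[
C=1+h_2(\beta*p)-h_2(\beta),\qquad R^*=h_2(\beta*p),\qquad 0\le\beta<\tfrac12 .
\]
As the spare capacity shrinks, the key cost rises from $h_2(p)$ to a full bit.
\end{example}

\begin{example}\label{ex:trit}
Let $X_1$ be uniform on $[1:d]$, $d\ge3$. Let an independent ternary $X_2$ select the identity, the transposition $(1\,2)$ or the cycle $(1\,2\cdots d)$, to be applied to $X_1$. If $C>\log d+\log3$, forwarding a one-time padded copy of $X_2^n$ gives $R^*\le\log3$. Since $G_f$ is the symmetric group, $R^*\to\log d!$ as $C\downarrow\log d$.

Suppose instead that $f$ is a Latin square of order $d$. For fixed $x$, the $d$ permutations $\pi_x^{-1}\pi_{x'}$ send a given point to every point. Hence $|G_f|\ge d$, with equality exactly when they form a group acting regularly. Thus $\kappa=\log d$ if and only if $f$ is a group table up to relabelling of rows, columns and symbols.
\end{example}

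Key rates far above the source entropy also occur when the spare capacity is proportional to that entropy.

\begin{prop}\label{prop:robust}
Fix $r\ge1$, and let $X_1,X_2$ be independent and uniform on $[1:d]$. There are functions $f_d:[1:d]^2\to[1:d]$, each a permutation in $x_1$, for which a cascade with $C=(1+\frac1{2r})\log d$ has
$R^*\ge(\tfrac r2-o(1))\log d$ as $d\to\infty$.
\end{prop}

\begin{example}\label{ex:ros}
In \cite[Example~1]{ROS}, the sources are independent uniform bits, $Y=X_1$ if $X_2=1$, and $Y$ is an erasure otherwise. The decoder sees both binary inputs, and the eavesdropper sees $(\tX_1,\tX_2\oplus N)$ with $N\sim\mathrm{Bern}(p)$. With independent uniform inputs, \cite[Theorem~4]{ROS} yields $R_{01}=1/2$ for large $R_{02}$ and every $p\in[0,1/2]$. At $p=0$ the channel belongs to our model and $f$ is separating, so \eqref{eq:oa} gives $R_{01}\ge1$. That inner bound is therefore false as stated. It lets the auxiliary $U_1$ depend on $U_2$, but Encoder~1 cribs only $\tX_2^n$, which the scheme makes independent of $U_2^n$. The results of~\cite{ROS} without cribbing do not use this step.
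\end{example}

\section{Proof of Theorem~\ref{thm:outer}}\label{sec:pfouter}
Take a sequence of codes satisfying \eqref{eq:ach}, and put
\[
A=(K_1,\tY_1^n,\tY_2^n),\qquad\Xi=(K_2,X_2^n,\tX_2^n).
\]
The decoder knows $(A,K_2)$, and the joint p.m.f.\ factors as
\begin{align}\label{eq:fac}
q^{(n)}(x_1^n,x_2^n)\,p(k_2,\tilde x_2^n|x_2^n)\,p(a|x_1^n,\tilde x_2^n).
\end{align}
Let $\tX_2$ be the input of Encoder~2 at a uniformly random time, so that $H(\tX_2^n)\le nH(\tX_2)$ and $H(\tY_2^n)\le nH(\tY_2)$. By \eqref{eq:two}, Fano's inequality and the uniform continuity of entropy,
\begin{align}\label{eq:fano}
\max_iH(Y_i|A,K_2)=o(1),\qquad I(X_1^n,X_2^n;\tZ^n)=o(n).
\end{align}

\begin{lemma}\label{lem:recover}
We have $H(X_1^n|A,X_2^n,\tX_2^n)=o(n)$. If the sources are independent, then $H(X_1^n|A,\tX_2^n)=o(n)$.
\end{lemma}
\begin{proof}
By \eqref{eq:fac}, $K_2\mc(X_2^n,\tX_2^n)\mc(X_1^n,A)$. Hence, uniformly in $i$,
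\[
H(Y_i|A,X_2^n,\tX_2^n)=H(Y_i|A,\Xi)=o(1).
\]
This proves the first claim in case (i) of Definition~\ref{def:sep}. For independent sources, (i) implies (ii), and $X_2^n\mc\tX_2^n\mc(X_1^n,A)$. Therefore
\begin{align*}
H(Y_i|A,X_2^n,\tX_2^n)&=\sum_{x,\tilde x}P(X_{2i}=x,\tX_2^n=\tilde x)\,H\bigl(f(X_{1i},x)\,\big|\,A,\tX_2^n=\tilde x\bigr)\\
&\stackrel{(a)}\ge\sum_xq_{X_2}(x)\,H\bigl(f(X_{1i},x)\,\big|\,A,\tX_2^n\bigr)-\epsilon_n\log|\mathcal Y|\\
&\stackrel{(b)}\ge\bigl(\min_xq_{X_2}(x)\bigr)\,H(X_{1i}|A,\tX_2^n)-\epsilon_n\log|\mathcal Y|,
\end{align*}
where (a) uses the secrecy condition in \eqref{eq:two}, and (b) holds because the values $f(X_{1i},x)$, $x\in\mathcal X_2$, determine $X_{1i}$. Summing over $i$ completes the proof.
\end{proof}

We first prove \eqref{eq:oa}. The lemma and the independence of $K_1$ from $(X_1^n,\Xi)$ give
\begin{align}\label{eq:first}
nH(X_1|X_2)-o(n)=I(X_1^n;A|\Xi)=I(X_1^n;\tY_1^n|K_1,\Xi)\le nC.
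\end{align}
The channel outputs are generated from $\tZ^n$ alone, so the lemma and \eqref{eq:fano} also give
\[
nH(X_1|X_2)-o(n)\le I(X_1^n;K_1,\tZ^n|X_2^n)\le nR_{01}+o(n).
\]
Next, $I(A;\Xi,X_1^n)=I(\tY_1^n,\tY_2^n;\Xi,X_1^n|K_1)\le nC+nH(\tY_2)$. Subtracting the first equality in \eqref{eq:first},
\begin{align}\label{eq:slack}
I(A;\Xi)\le n\eta+o(n),\qquad\eta:=C+H(\tY_2)-H(X_1|X_2).
\end{align}

Now draw $r$ conditionally independent copies of $(X_1^n,A)$ given $\Xi$. Collect them as $(\bX_1^n,\bA)$, and let $\bY^n$ be the corresponding function values. By \eqref{eq:fac}, the pairs $(\bX_{1i},X_{2i})$ are i.i.d.\ with the law in the theorem, and \eqref{eq:fac} continues to hold with $(\bX_1^n,\bA)$ in place of $(X_1^n,A)$. Each copy has the original joint law with $\Xi$, so $H(\bY^n|\bA,K_2)=o(n)$. We obtain three inequalities:
\begin{align}
H(\bY^n|\bA)&\le I(K_2;\bY^n,\bA)+o(n)\stackrel{(a)}\le I(K_2;X_2^n,\tX_2^n)+o(n)\notag\\
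&\stackrel{(b)}\le n\min\{R_{02},H(\tX_2)\}+o(n),\label{eq:m1}\\
I(X_2^n;\bA,\bY^n)&\le I(X_2^n;\bA,K_2)+o(n)\stackrel{(b)}\le I(\Xi;\bA)+o(n)\stackrel{(c)}\le rn\eta+o(n),\label{eq:m2}\\
I(\bA;X_2^n|\bX_1^n)&\stackrel{(a)}\le I(\tX_2^n;X_2^n|\bX_1^n)\stackrel{(a)}\le I(\tX_2^n;X_2^n)\stackrel{(d)}=o(n).\label{eq:m3}
\end{align}
Here (a) follows from the factorization, (b) from $I(K_2;X_2^n)=0$, (c) from the conditional independence of the copies and \eqref{eq:slack}, and (d) from \eqref{eq:fano}.

Let $T_i=(\bA,\bY^{i-1},X_2^{i-1})$. Since the sources are memoryless,
\begin{align*}
\sum_iH(\bY_i|T_i)&\le H(\bY^n|\bA),\\
\sum_iI(X_{2i};T_i,\bY_i)&=\sum_iI(X_{2i};\bA,\bY^i|X_2^{i-1})\le I(X_2^n;\bA,\bY^n),\\
\sum_iI(T_i;X_{2i}|\bX_{1i})&\le\sum_iI(\bA,\bX_{1\sim i},X_2^{i-1};X_{2i}|\bX_{1i})=I(\bA;X_2^n|\bX_1^n).
\end{align*}
Take $T=(J,T_J)$ for an independent uniform time $J$. By \eqref{eq:m1}--\eqref{eq:m3}, conditions \eqref{eq:ob}, \eqref{eq:oc} and $I(T;X_2|\bX_1)=0$ hold up to $o(1)$. The support lemma~\cite[Appendix~C]{EGK} reduces $\mathcal T$ to the stated size while preserving the law of $(\bX_1,X_2)$ and the four quantities
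\[
H(\bY|T),\quad H(X_2|T,\bY),\quad H(X_2|T,\bX_1),\quad H(\bX_1|T).
\]
The p.m.f.'s now lie in a compact set, and a subsequential limit satisfies the conditions exactly. The same compactness extends the conclusion to the closure $\mathcal R$.

\section{Proof of Theorem~\ref{thm:group}}
\noindent\underline{Converse:} Theorem~\ref{thm:outer} with $r=1$ gives all conditions except \eqref{eq:gc}. In its proof, $T_i$ now determines $X_1^{i-1}$. Hence, by Lemma~\ref{lem:recover},
\[
\sum_iH(X_{1i}|T_i)\le H(X_1^n|A)\le H(\tX_2^n|\tY_2^n)+o(n)\le nH(\tX_2|\tY_2)+o(n).
\]
The cardinality reduction preserved $H(X_1|T)$, so \eqref{eq:gc} holds in the limit.

\noindent\underline{Achievability:} In all our schemes we verify \eqref{eq:two}, and $\delta>0$ is arbitrarily small. To \emph{pad} a message is to encrypt it with a one-time pad taken from a fresh part of the sender's key. At an extra rate $\delta$, a key yields an element of any given finite set whose law is within $o(1)$ of uniform. Encoder~1 sends its messages with a reliable channel code of rate below $C$.

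Divide the block into parts of relative lengths $p(t)$. In part $t$, of length $m$, consider an i.i.d.\ sequence $N_i\sim p_{X_1|T=t}$ independent of the sources, and let $D_i=X_{2i}N_i$. Then $H(D)=H(Y|T=t)$ and $H(D|X_2)=H(X_1|T=t)$. Assign to $D^m$ two independent random bin indices $B$ and $M$. The rate of $B$ is $\max\{H(D|X_2)-\delta,0\}$, and the total rate is $H(D)+\delta$. A bin index of rate below $H(D|X_2)$ is asymptotically uniform and independent of $X_2^m$ in expected total variation~\cite[Theorem~1]{YAG}. Indices of total rate above $H(D)$ determine $D^m$ with vanishing error probability. Fix a binning with both properties.

Encoder~2 reads $B$ from $K_2$, samples $D^m$ from its conditional law given $(B,X_2^m)$, and computes $M$ and $N^m$. The resulting joint law is within $o(1)$ of the one above. It transmits the padded $M$ and an almost lossless description of $N^m$. Encoder~1 transmits the padded sequence $(N_i^{-1}X_{1i})_i$. The decoder recovers $D^m$ from $(B,M)$ and outputs $D_i(N_i^{-1}X_{1i})=Y_i$. The eavesdropper sees only padded messages and a description of $N^m$, which is asymptotically independent of the sources. The key rates are $\log|G|$ and $H(Y|T)$, up to $O(\delta)$.

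It remains to route the messages. Over the whole block and up to $O(\delta)$, $M$ has rate $I(X_2;Y|T)$ and the description of $N$ has rate $H(X_1|T)$. Encoder~2 chooses $\tilde y_2^n$ in a type class and $\tilde x_2^n$ in a conditional type class. This conveys rate $H(\tY_2)-o(1)$ to the decoder, and a further rate $H(\tX_2|\tY_2)-o(1)$ to Encoder~1. Send as much of $M$ as possible directly. The remainder has rate $\rho=\max\{I(X_2;Y|T)-H(\tY_2),0\}$ and is forwarded by Encoder~1. This is possible if
\[
\log|G|+\rho<C\quad\text{and}\quad H(X_1|T)+\rho<H(\tX_2|\tY_2).
\]
Since $H(Y|T)=H(X_1|T)+I(X_2;Y|T)$, these are the strict forms of \eqref{eq:ga}--\eqref{eq:gd}.

\section{Proof of Theorem~\ref{thm:sum}}
\noindent\underline{Converse:} The function is separating by case (i). For $T\mc X_1\mc X_2$, the identity $H(Y|T,X_2)=H(X_1|T,X_2)$ gives
\begin{align*}
H(X_1|X_2)+I(X_2;T,Y)&=I(T;X_1|X_2)+I(T;X_2)+H(Y|T)\\
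&=I(T;X_1)+H(Y|T)\ \ge\ H(Y).
\end{align*}
Theorem~\ref{thm:outer} with $r=1$ now yields both lower bounds.

\noindent\underline{Achievability:} Fix $T$ with $I(T;X_1)+H(Y|T)<C$. By the coding theorem with a helper~\cite{Wyner,AK}, $Y^n$ can be recovered from a description of $X_1^n$ of rate $I(T;X_1)+\delta$ and a random bin index of $Y^n$ of rate $H(Y|T)+\delta$. The proof (see~\cite[Section~10.4]{EGK}) uses only the probability that two given sequences share a bin. The index may therefore be $\mathsf HY^n$ for a suitable matrix $\mathsf H$.

Encoder~2 transmits $\mathsf HX_2^n+K_2$, where $K_2$ is read as a uniform vector. Encoder~1 adds $\mathsf HX_1^n$, appends the description of $X_1^n$, pads the result and sends it. The decoder removes both keys and recovers $Y^n$. Every transmission is padded, so secrecy holds and $R^*\le H(Y|T)$. By time-sharing, the right side of \eqref{eq:sum} is a finite convex function of $C$ on $[H(Y),\infty)$. It is thus continuous for $C>H(Y)$, and the strict inequality assumed above costs nothing.

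\section{Proof of Theorem~\ref{thm:bal}}
Throughout, $T\mc\bX_1\mc X_2$ means that $(T,\bX_1)$ is independent of $X_2$.

\noindent\underline{Converse:} The case $C<H(X_1)$ is excluded by \eqref{eq:oa}. Otherwise, Theorem~\ref{thm:outer} bounds $R^*$ below by the minimum of $H(\bY|T)$ subject to $I(X_2;T,\bY)\le r(C-H(X_1))$. By compactness, this minimum tends to $\kappa_r$ as $C\downarrow H(X_1)$. Hence
\begin{align}\label{eq:liminf}
\liminf_{C\downarrow H(X_1)}R^*\ge\sup_r\kappa_r.
\end{align}

\noindent\underline{Achievability:} Let $C>H(X_1)$. Call a table $\lambda\in\mathcal X_1^r$ \emph{good} if it contains each letter $x$ at least $2^{-\delta}rq_{X_1}(x)$ times. Take any $r$ large enough that $\bX_1$ is good with probability above $1-\delta/2$. Let $T$ attain $\kappa_r$, and fix sequences $t^n$ whose types converge to $p(t)$.

From a key of rate $\kappa_r+\delta$, Encoder~2 and the decoder generate tables $\Delta_1,\dots,\Delta_n\in\mathcal Y^r$ whose law is within $o(1)$ of $\prod_ip_{\bY|T=t_i}$. This is done by rounding the probabilities of typical sequences to multiples of $2^{-n(\kappa_r+\delta)}$. We may analyze the scheme under the exact product law. Encoder~2 draws
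\[
\Lambda_i\sim p_{\bX_1|T=t_i,\ \bY=\Delta_i,\ X_2=X_{2i}}
\]
and transmits $\Lambda^n$. The constraint in \eqref{eq:kappa} gives $p_{\bY|T,X_2}=p_{\bY|T}$. Thus, given the sources, the $\Lambda_i$ are independent with laws $p_{\bX_1|T=t_i}$. In particular, $\Lambda^n$ is independent of the sources. Moreover,
\begin{align}\label{eq:table}
\Delta_i(l)=f(\Lambda_i(l),X_{2i}),\qquad l=1,\dots,r.
\end{align}

With probability tending to one, at most $\delta n$ tables are not good. Their positions and the source letters at those positions are sent to the decoder in padded messages of fixed length, with Encoder~1 forwarding the message of Encoder~2. This costs at most $h_2(\delta)+\delta\log(|\mathcal X_1||\mathcal X_2|)$ in capacity and in each key rate.

For the other positions, Encoder~1 searches a codebook for a word $l^n\in[1:r]^n$ with $\Lambda_i(l_i)=X_{1i}$ at every good table. A uniformly random word qualifies with probability at least $2^{-n\delta}q^{(n)}(X_1^n)$. Hence some codebook of rate $H(X_1)+3\delta$ contains such a word with probability tending to one. Encoder~1 sends its padded index, and the decoder outputs $\Delta_i(l_i)$, which equals $Y_i$ by \eqref{eq:table}. Everything transmitted other than $\Lambda^n$ is padded. Letting $\delta\to0$ gives $R^*\le\liminf_r\kappa_r$. With \eqref{eq:liminf}, this shows that $\kappa_r\to\sup_r\kappa_r=\kappa$ and that $R^*\to\kappa$.

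\noindent\underline{Finiteness:} The p.m.f.'s on $\mathcal X_1$ under which $f$ is balanced form a polytope with rational vertices. Let it have $v$ vertices, with common denominator $N$. We can then write $X_1^{(l)}=g_{J_l}(\Omega_l)$ with i.i.d.\ pairs $(J_l,\Omega_l)$. Here $J_l$ is a random vertex, $\Omega_l$ is independent of it and uniform on $[1:N]$, and $g_j(\Omega_l)$ has the law of vertex $j$. Draw independent uniform permutations $\sigma_1,\dots,\sigma_v$ of $[1:N]$, and let $T=(J_l,\sigma_{J_l}(\Omega_l))_{l\le r}$. This $T$ is independent of the permutations and of $X_2$.

Now $\bY$ is determined by $T$ and the $v$ maps $f(g_j(\sigma_j^{-1}(\cdot)),X_2)$. Given $(T,X_2)$, these are independent, and each is uniform among the maps $[1:N]\to\mathcal Y$ with certain preimage sizes. By balance, those sizes do not depend on $X_2$. Hence $T$ is feasible in \eqref{eq:kappa}, and $\kappa_r\le vN\log|\mathcal Y|$ for all $r$.

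\noindent\underline{Permutations:} Let permutations act on $\mathcal X_1^r$ entrywise. The constraint in \eqref{eq:kappa} says that the image of $p_{\bX_1|T=t}$ under $\pi_x$ does not depend on $x$. Equivalently, $p_{\bX_1|T=t}$ is constant on the orbits of $G_f$. Let $O$ be the orbit of $\bX_1$. Every feasible $T$ satisfies
\[
H(\bY|T)=H(\bY|T,X_2)=H(\bX_1|T)\ge H(\bX_1|T,O)=\mathbb E\log|O|.
\]
By balance, $q_{X_1}$ is $G_f$-invariant, so $T=O$ is feasible and $\kappa_r=\mathbb E\log|O|$. If $\bX_1$ contains every letter, its stabilizer is trivial and $|O|=|G_f|$. The probability of this event tends to one, which proves \eqref{eq:order}.

\section{Proof of Theorem~\ref{thm:affine}}
The function is separating, so the converse follows from \eqref{eq:ob} with $r=1$. For achievability, let $d=|\FF|$ and $\alpha=P(a(X_2)=0)<1$. Since $H(Y|X_2)=(1-\alpha)\log d$,
\begin{align}\label{eq:C0}
C_0=H(Y)+\alpha\log d.
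\end{align}
Write $a_i=a(X_{2i})$ and $b_i=b(X_{2i})$. Fix $0<\delta<1-\alpha$, and put $k=\lceil n(\alpha+\delta)\rceil$ and $s=\lceil n\delta\rceil$.

\noindent\underline{Algebraic Preliminaries:} We use the terminology of~\cite{Stich}. By~\cite{Elkies}, there is $\gamma_d>0$ such that for every $g$ some curve of genus $g$ over $\FF$ has at least $\gamma_dg$ rational points. Take $g=\lceil(n+1)/\gamma_d\rceil$, and let $P_0,\dots,P_n$ be distinct rational places of its function field. Places of every degree at least $4g+3$ exist~\cite[Corollary~5.2.10]{Stich}. Choose one, $Q$, of degree $3n+4g+3$, with residue field $\FF_Q$. Put $D=P_1+\dots+P_n$, and let $\mathsf h$ be the class number. The following known estimates (see~\cite{NX}) are derived in the Appendix.

\begin{lemma}\label{lem:special}
We have $\mathsf h\le(1+\sqrt d)^{2g}$. A uniformly random divisor class of degree $g-1+s$ is special with probability at most $d^{-s/2}/(\sqrt d-1)^2$.
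\end{lemma}

Consider divisors whose support avoids $P_1,\dots,P_n,Q$. Two of them lie in the same \emph{ray class} if they differ by the divisor of a function that equals $1$ at all these places. The ray classes of degree zero form a group of order $\mathsf h(d-1)^{n-1}(|\FF_Q|-1)$, which maps onto the ordinary class group of degree zero~\cite[Chapter~9]{Rosen}. The ray classes of any fixed degree form a coset of this group. For such a divisor $E$, define the $\FF$-linear code
\[
\mathcal C[E]=\bigl\{\bigl((z(P_1),\dots,z(P_n)),\,z(Q)\bigr):\ z\in\mathcal L(E)\bigr\}\subseteq\FF^n\times\FF_Q ,
\]
where $\mathcal L(E)$ is the Riemann--Roch space. Multiplication by a function equal to $1$ at the evaluation places leaves codewords unchanged. Hence $\mathcal C[E]$ depends only on the ray class $[E]$.

\noindent\underline{Encryption:} The key $K_2$ consists of a uniform ray class $[M]$ of degree $n+g-1+s+k$ and an independent uniform $w_0\in\FF_Q$. Using weak approximation, Encoder~2 selects a function $u$, depending only on $a^n$, such that $u(Q)=1$, $u(P_i)=a_i$, and the zero at $P_i$ is simple whenever $a_i=0$. Write
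\[
(u)=Z+E,\qquad Z=\sum_{i:\,a_i=0}P_i,\qquad N=M+E-(k-\deg Z)P_0 .
\]
The support of $E$ avoids the evaluation places, and $\deg E=-\deg Z$. Thus, for every $a^n$, the class $[N]$ is uniform among the ray classes of degree $n+g-1+s$. Encoder~2 chooses $w_2$ with $(b^n,w_2)\in\mathcal C[M]$, or $w_2=0$ if none exists. It transmits
\[
\bigl([N],\ w_0+w_2\bigr).
\]
This pair is uniform and independent of the sources.

\noindent\underline{Computation on the Ciphertext:} Let $\mathcal E$ be the event that $\deg Z\le k$ and $N-D$ is non-special. The ordinary class of $N-D$ is uniform of degree $g-1+s$. By Lemma~\ref{lem:special} and the law of large numbers, $P(\mathcal E)\to1$. Assume that $\mathcal E$ occurs.

The divisor $M$ is linearly equivalent to $N+Z+(k-\deg Z)P_0\ge N$. Hence $N$, $M-D$ and $M$ are non-special too. By Riemann--Roch,
\[
\dim\mathcal L(N)-\dim\mathcal L(N-D)=\dim\mathcal L(M)-\dim\mathcal L(M-D)=n,\qquad\dim\mathcal L(M-D)=s+k.
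\]
So both $\mathcal C[N]$ and $\mathcal C[M]$ project onto $\FF^n$, and each vector of $\FF^n$ has at most $d^{s+k}$ extensions in $\mathcal C[M]$. In particular, $w_2$ exists, and Encoder~1 can choose $w_1$ with $(X_1^n,w_1)\in\mathcal C[N]$. Let $z\in\mathcal L(N)$ produce this codeword. If $z\ne0$, then
\[
(uz)+M=\bigl((z)+N\bigr)+Z+(k-\deg Z)P_0\ge0 .
\]
Thus $uz\in\mathcal L(M)$, and $((a_iX_{1i})_i,w_1)\in\mathcal C[M]$. Adding $(b^n,w_2)$ gives
\begin{align}\label{eq:hom}
(Y^n,\ w_1+w_2)\in\mathcal C[M].
\end{align}
Encoder~1 computes $w=w_0+w_1+w_2$ from $X_1^n$ and the ciphertext.

\noindent\underline{Analysis of Rates:} Since $\deg Q>\deg M$, the last entry of a codeword of $\mathcal C[M]$ determines the codeword. By \eqref{eq:hom}, $w$ and $K_2$ therefore determine $Y^n$. When $Y^n$ is typical, $w$ lies in a list that depends only on $K_2$ and has at most $2^{n(H(Y)+\delta)}d^{s+k}$ entries. Bin $\FF_Q$ at random, independently of the keys, at a rate exceeding the exponent of this list size by $\delta$. The bin index identifies $w$ within the list with probability tending to one, and we fix a binning for which this is so. Encoder~1 sends the padded index, so secrecy holds. By \eqref{eq:C0}, the rate of the index is $C_0+O(\delta)$, which is below $C$ for small $\delta$.

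The key $K_2$ and the ciphertext each take at most $\mathsf h\,d^n|\FF_Q|^2$ values. As $g=O(n)$, this number is $2^{O(n)}$, with a constant that depends only on $d$. The rate of $K_1$ is at most $2\log d+O(\delta)$. Any $c(\FF)$ larger than these two bounds proves the theorem.

\section{Proof of Proposition~\ref{prop:robust}}\label{sec:pfprop}
Let $\mathcal O$ be the set of $r$-tuples with distinct entries in $[1:d]$, and let $N=|\mathcal O|$. Then $\log N=r\log d-o(1)$ and $P(\bX_1\in\mathcal O)\to1$. Choose $\pi_1,\dots,\pi_d$ independently and uniformly from the symmetric group. Let $\mathsf P$ be the average of their permutation matrices on $\mathcal O$. Its mean is the orthogonal projection $\Pi$ onto the constants. The matrix Bernstein inequality~\cite[Theorem~1.6]{Tropp}, for $d$ independent centred matrices of norm at most one, gives
\[
P\bigl(\|\mathsf P-\Pi\|_{\mathrm{op}}\ge\theta\bigr)\le2N\exp\Bigl(-\frac{d\theta^2}{2+2\theta/3}\Bigr).
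\]
We may thus fix permutations with $\|\mathsf P-\Pi\|_{\mathrm{op}}\le\theta$, where $\theta^2=d^{-1+o(1)}$. Set $f_d(x_1,x_2)=\pi_{x_2}(x_1)$.

For any $(R_{01},R_{02})\in\mathcal R$, Theorem~\ref{thm:outer} provides $T$ with $R_{02}\ge H(\bY|T)$ and $I(X_2;\bY|T)\le\frac12\log d$. Let $J=\lfloor-\log p(\bX_1|T)\rfloor$ if $\bX_1\in\mathcal O$, and $J=-1$ otherwise. The nonnegative integer $J+1$ has mean at most $r\log d+1$, so $H(J)=o(\log d)$. Hence $T'=(T,J)$ satisfies
\begin{align}\label{eq:Tprime}
R_{02}\ge H(\bY|T',X_2)=H(\bX_1|T'),\qquad I(X_2;\bY|T')\le\bigl(\tfrac12+o(1)\bigr)\log d .
\end{align}

Let $\mu$ be the law of $\bX_1$ given a value of $T'$ with $J\ge0$. Its nonzero probabilities differ by a factor of at most two, so $\|\mu\|_2^2\le2^{1-H(\mu)}$. The conditional law of $\bY$ is $\mathsf P\mu$, and
\[
H(\mathsf P\mu)\ge-\log\|\mathsf P\mu\|_2^2\ge-\log\bigl(N^{-1}+\theta^22^{1-H(\mu)}\bigr).
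\]
Consequently,
\[
H(\mathsf P\mu)-H(\mu)\ge\min\{\log N-H(\mu),\ \log\theta^{-2}\}-2\ge\frac{\log N-H(\mu)}r-o(\log d).
\]
Averaging over $T'$ yields $I(X_2;\bY|T')\ge\log d-H(\bX_1|T')/r-o(\log d)$. Together with \eqref{eq:Tprime}, this gives $R_{02}\ge(r/2-o(1))\log d$.

\section{Conclusion}\label{sec:conc}
Cribbing can save channel capacity even when the eavesdropper sees everything that is cribbed, and the saving is paid for in key. We determined this price for finite-field sums, for group products with an independent uniform factor, and, as the capacity falls to $H(X_1)$, for separating balanced functions of independent sources. For affine functions of an independent uniform source we proved that the price stays bounded, but did not find its value. We do not know whether it stays bounded for every unbalanced function. Randomized targets and noisier eavesdroppers also remain open.

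\appendix[Proof of Lemma~\ref{lem:special}]
Let $\nu_j$ be the number of effective divisors of degree $j$. By Weil's theorem~\cite[Chapter~5]{Stich},
\[
\sum_j\nu_j\tau^j=\frac{L(\tau)}{(1-\tau)(1-d\tau)},\qquad L(\tau)=\prod_{i=1}^g(1-\omega_i\tau)(1-\bar\omega_i\tau),\qquad|\omega_i|=\sqrt d,
\]
and $\mathsf h=L(1)$. This gives the bound on $\mathsf h$, and shows that $L(d^{-1/2})\ge0$. Summing the Riemann--Roch identity over the classes of degree $j$ gives
\[
\nu_j=d^{j+1-g}\nu_{2g-2-j}+\mathsf h\,\frac{d^{j+1-g}-1}{d-1}.
\]
Substituting this for all $j\ge g-1$, we obtain the identity of rational functions
\[
\sum_{j=0}^{g-2}\nu_j\tau^j+\sum_{j=0}^{g-1}d^{g-1-j}\nu_j\tau^{2g-2-j}=\frac{L(\tau)-\mathsf h\tau^g}{(1-\tau)(1-d\tau)}.
\]
At $\tau=d^{-1/2}$, every term on the left is nonnegative, and the right side is at most $\mathsf h\,d^{-(g-1)/2}/(\sqrt d-1)^2$. Hence $\nu_{g-1-s}\le\mathsf h\,d^{-s/2}/(\sqrt d-1)^2$. A class of degree $g-1+s$ is special exactly when the canonical class minus this class contains an effective divisor. At most $\nu_{g-1-s}$ of the $\mathsf h$ classes have this property.

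\end{document}
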